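# The Value of Labeled and Unlabeled Examples under an Imperfect Model: A Short Proof, with Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha and Belkin studied semi-supervised classification when two equiprobable classes are within $\epsilon_2$ of Gaussians with identity covariance. Their main theorem describes two phases. After a mixture is fitted to unlabeled data, labels bring the excess error down to $O(\epsilon+\epsilon_2)$ exponentially fast. Further labels bring it to zero at the rate $O(l^{-1/2})$.

We give a short proof of the first phase, within the original sample sizes. It uses only an $L^1$ bound on the perturbation, which the original setup takes to follow from its Sobolev bound. A minimum distance fit needs no further assumption. For the original maximum likelihood fit we assume bounded parameters and second moments. For the second phase we prove convergence for all densities, and the rate $O(l^{-1/2+\gamma})$, for any $\gamma>0$, for densities in the Schwartz class.

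Some such corrections are unavoidable. Maximum likelihood can fail without a tail condition, and the rate $O(l^{-1/2})$ can fail even for smooth, compactly supported perturbations.

## 1 Introduction

Unlabeled examples help a classifier when the distribution of the features carries information about the labels. In nonparametric theory this link is often a cluster assumption [12]. In parametric theory each class is a component of an identifiable mixture. Castelli and Cover [1] and Ratsaby and Venkatesh [11] showed that unlabeled data can then locate the decision regions, after which very few labels are needed to name them. Ţifrea et al. [14] give minimax rates for an exact symmetric Gaussian mixture.

Sinha and Belkin [13] extended this picture to models that are only approximately right. Their paper prints no proofs, and we know of no complete published one. The route it indicates is to estimate the best fitting parameters as in [11], bound the displacement of the decision boundary, and label the two regions. The closest later work we know is by Dan et al. [3]. They analyze voting under a misspecified mixture and bound the excess error through total variation, but they assume a rate for estimating the mixture.

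Three observations make our proof short.

1. A perturbation of size $\epsilon_2$ changes the excess error of *every* classifier by at most $\epsilon_2$. The true decision boundary is therefore never examined.
2. Under the Gaussian model, excess error is quadratic in parameter error. Parameter accuracy $\sqrt{\epsilon+\epsilon_2}$ is thus enough, and one use of Cauchy–Schwarz controls the effect of misspecification on the likelihood.
3. The labels only choose between a classifier and its negative. One binomial tail replaces the separate treatment of the two regions.

The ingredients are known. A form of the first appears in [3]. The quadratic behavior is classical [8], and the square-root bound under bounded variance is familiar in robust statistics [6]. Minimum distance fitting over halfspaces is found in [7], and Lemma 2.2(b) uses a compactness argument in the style of Chen [2]. Our contribution is to combine them into a complete proof and to identify the parts of the original statement that fail.

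Section 2 contains the theorems and their proofs. Section 3, which those proofs do not use, shows why the original statement cannot be proved word for word.

## 2 Excess Error from Labeled and Unlabeled Examples

The label $Y$ is $+1$ with probability $t$ and $-1$ otherwise, and the class densities on $\mathbb R^d$ are $p_1,p_2$. We observe $l\ge1$ labeled and $u$ unlabeled examples, all independent. As in [13], for constants $A,B>0$ and a confidence parameter $\delta$, put

$$L(a,t,e)=\frac{\log(a/\delta)}{(t-Ae)\left(1-2\sqrt{(P_{Bayes}+Be)(1-P_{Bayes}-Be)}\right)}$$

whenever the denominator is defined and positive. We first recall the claim to be examined.

**Statement 2.1. (Sinha and Belkin [13, Theorem 2.5])** *Let $t=\frac12$. Let $p_1,p_2\in C^\infty$ be within $\epsilon_2$, in the Sobolev norm of $H^{d/2}$, of Gaussians $f_1,f_2$ with identity covariance. Fit the mixture by maximum likelihood to*

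$$u=O\left(\frac{d^2}{\epsilon^3\delta}\left(d\log\frac1\epsilon+\log\frac1\delta\right)\right)\tag{1}$$

*unlabeled examples.*

*(i) The excess error falls exponentially in $l$. With probability $1-\delta$ it is $O(\epsilon+\epsilon_2)$ at $l^*=L(12,\frac12,\epsilon+\epsilon_2)$.*

*(ii) With further labels, a nonparametric rule brings it to zero at the rate $O(l^{-1/2})$.*

The first two arguments of $L$ are transposed in the printed theorem. Theorem 2.4 of [13] is the analogue for a known model from an arbitrary family, with any $t$ and $l^*=L(6,t,\epsilon_2)$.

The setup of [13] stipulates that the Sobolev bound implies

$$\|p_i-f_i\|_1\le\epsilon_2,\qquad i=1,2.\tag{2}$$

We use only (2). Section 3.3 treats the Gaussian case without this stipulation.

For a classifier $h:\mathbb R^d\to\{\pm1\}$, let $\mathrm{err}_p(h)$ be its probability of error and $\mathcal E_p(h)=\mathrm{err}_p(h)-P_{Bayes}$ its excess error. Define $\mathrm{err}_f$ and $\mathcal E_f$ in the same way for class densities $f_1,f_2$, using their own Bayes error. We identify densities with measures and write $\nu(G)=\int G\,d\nu$. Let $p$ be the marginal density and $P_u$ the empirical measure of the unlabeled examples. For a finite signed measure, let

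$$\|\nu\|_{\mathcal H}=\sup\{|\nu(H)|:H\text{ a halfspace}\}.$$

This is a norm, since one-dimensional projections determine the Fourier transform. On densities it is dominated by the $L^1$ norm.

We use three textbook inequalities, none of which concerns mixtures.

- **Pinsker** [15, Lemma 2.5]. $\mathrm{KL}(q\|q')\ge2\sup_S|q(S)-q'(S)|^2$.
- **The VC bound for halfspaces** [5, Chapters 2–4]. With probability at least $1-\delta/2$, we have $\|P_u-p\|_{\mathcal H}\le C\sqrt{(d+\log(2/\delta))/u}$, with $C$ absolute.
- **Symmetrization and contraction** [16, Lemma 2.3.1], [10, Theorem 4.12]. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, let $\mathcal A$ be a class of $p$-integrable affine functions, and let $\sigma_j$ be independent fair signs. Then
$$\mathbb E\sup_{a\in\mathcal A}|(P_u-p)(\psi\circ a)|^2\le16\,\mathbb E\sup_{a\in\mathcal A}\Big|\frac1u\sum_j\sigma_ja(X_j)\Big|^2.$$

Following [13], we separate uncertainty about parameters (Type-A) from error in the model itself (Type-B).

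### 2.1 Type-A Uncertainty: Exact Model, Inexact Parameters

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$ and $\Phi$ the standard normal distribution function. For $\theta=(\mu,v)\in\mathbb R^{2d}$, choose a unit vector $w$ with $v=|v|w$ and put

$$m_\theta(x)=\tfrac12\phi(x-\mu-v)+\tfrac12\phi(x-\mu+v),\qquad h_\theta(x)=\operatorname{sign}\langle w,x-\mu\rangle.$$

Let the equiprobable Gaussians $f_1,f_2$ have means $\mu_0+v_0$ and $\mu_0-v_0$. Write

$$\theta_0=(\mu_0,v_0),\qquad m=m_{\theta_0},\qquad s=|v_0|,\qquad\rho(\theta)=\min_\pm|(\mu,\pm v)-\theta_0|.$$

Reversing $v$ and $w$ preserves $m_\theta$ and negates $h_\theta$ almost everywhere. In proofs we may therefore assume $\rho(\theta)=|\theta-\theta_0|$.

**Lemma 2.2.** *Let $s>0$. There is $c>0$, depending only on $s$, such that for every $\theta$:*

*(a) $\min_\pm\mathcal E_f(\pm h_\theta)\le(1+2/s)\,\rho(\theta)^2$;*

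*(b) $\|m_\theta-m\|_{\mathcal H}\ge c\min(1,\rho(\theta))$.*

*Proof.* Translate so that $\mu_0=0$.

(a) Put $a=\langle w,v_0\rangle\le s$ and $b=\langle w,\mu\rangle$. Since $|\Phi'|,|\Phi''|\le1$,

$$\mathrm{err}_f(h_\theta)=\tfrac12\Phi(-a+b)+\tfrac12\Phi(-a-b)\le\Phi(-s)+(s-a)+b^2/2.$$

Here $\Phi(-s)$ is the Gaussian Bayes error and $|b|\le\rho$. Also $s-a=|v_0-sw|^2/(2s)$, and $|v_0-sw|\le|v_0-v|+\big||v|-s\big|\le2\rho$.

(b) Project onto a subspace of dimension $\min(d,3)$ containing $v_0,\mu,v$. This preserves $\rho$ and the form of both mixtures, and does not increase their distance. So we may fix $d\le3$ and, after a rotation, fix $v_0$.

Suppose $\|m_{\theta_n}-m\|_{\mathcal H}/\min(1,\rho_n)\to0$, where $\rho_n=\rho(\theta_n)=|\theta_n-\theta_0|>0$. The sequence $\theta_n$ is bounded. Indeed, a component centered at $z$ gives mixture mass at least $\frac14$ to $\{x:\langle z,x-z\rangle\ge0\}$, whose $m$-mass vanishes as $|z|\to\infty$. Every limit point has mixture $m$. Since $m_\theta$ has mean $\mu$ and covariance $I+vv^T$, it follows that $\rho_n\to0$.

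Pass to a subsequence on which $(\theta_n-\theta_0)/\rho_n$ tends to a unit vector $(\xi,\zeta)$. Then $(m_{\theta_n}-m)/\rho_n$ tends in $L^1$ to the directional derivative

$$\dot m(x)=\tfrac12\langle\xi+\zeta,x-v_0\rangle\phi(x-v_0)+\tfrac12\langle\xi-\zeta,x+v_0\rangle\phi(x+v_0).$$

Hence $\|\dot m\|_{\mathcal H}=0$, so $\dot m=0$. But $\int x\,\dot m=\xi$ and $\int xx^T\dot m=v_0\zeta^T+\zeta v_0^T$. As $v_0\ne0$, this forces $\xi=\zeta=0$, a contradiction. ∎

### 2.2 Type-B Uncertainty: Inexact Model

For the moment let $t$ and the densities $f_1,f_2$ be arbitrary. By (2), $p_i$ and $f_i$ differ by at most $\epsilon_2/2$ on every event. Thus $\mathrm{err}_p$ and $\mathrm{err}_f$ differ by at most $\epsilon_2/2$, and so do their minima. Therefore

$$|\mathcal E_p(h)-\mathcal E_f(h)|\le\epsilon_2\qquad\text{for every }h.\tag{3}$$

To *orient* $h$ is to return whichever of $h$ and $-h$ makes fewer mistakes on the labeled examples, breaking ties arbitrarily. For $\beta\ge0$ and $q=P_{Bayes}+\beta$, put

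$$\kappa(\beta)=\begin{cases}1-2\sqrt{q(1-q)}&\text{if }q<\frac12,\\ \infty&\text{otherwise.}\end{cases}$$

Since $t-Ae\le1$, we have $L(a,t,e)\ge\log(a/\delta)/\kappa(Be)$ for every admissible $A$.

**Lemma 2.3.** *Let $h$ be fixed, with $\min_\pm\mathcal E_p(\pm h)\le\beta$. The oriented classifier has excess error at most $2\beta$ with probability at least $1-\exp(-\kappa(\beta)l)$.*

*Proof.* If $q\ge\frac12$, every classifier $h'$ satisfies $\mathrm{err}_p(h')=1-\mathrm{err}_p(-h')\le1-P_{Bayes}\le P_{Bayes}+2\beta$. Otherwise the better of $\pm h$ has error $r\le q<\frac12$. It is rejected with probability at most

$$\sum_{k\ge l/2}\binom lk r^k(1-r)^{l-k}\le2^l\big(r(1-r)\big)^{l/2}\le(1-\kappa(\beta))^l.\qquad∎$$

This already gives the exponential phase of [13, Theorem 2.4].

**Theorem 2.4. (Known model)** *Let $t\in(0,1)$, and let $f_1,f_2$ be any densities satisfying (2). Suppose the model's Bayes rule is known up to sign. Orienting it gives excess error at most $2\epsilon_2$ with probability at least $1-\exp(-\kappa(\epsilon_2)l)$. This probability is at least $1-\delta$ when $l\ge L(6,t,\epsilon_2)$, with $B=1$.*

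*Proof.* The model's Bayes rule has $\mathcal E_f=0$. Apply (3) and Lemma 2.3. ∎

We now return to Gaussians with unknown means.

**Strategy:**

1. Obtain $\hat\theta$ from the unlabeled examples in one of two ways.
   - **(MD)** Minimize $\|m_\theta-P_u\|_{\mathcal H}$ over $\mathbb R^{2d}$, to within $\epsilon$.
   - **(ML)** Maximize the likelihood over a ball $|\theta|\le M$.
2. Orient $h_{\hat\theta}$ with the labeled examples, and call the result $\hat h$.
3. When $l$ is large, switch to the kernel rule of Theorem 2.6.

**Theorem 2.5. (Exponential phase)** *Let $t=\frac12$, and let (2) hold for Gaussians $f_1,f_2$ with identity covariance. Let $0<\epsilon\le\frac12$, $0<\delta<1$ and $e=\epsilon+\epsilon_2$. Assume one of the following.*

- *The fit is (MD), and $u\ge(d+\log(2/\delta))/\epsilon$.*
- *The fit is (ML), $|\theta_0|\le M$, $\mathbb E_p\langle w,X\rangle^2\le M^2$ for all unit vectors $w$, and $u\ge d/(\epsilon^2\delta)$.*

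*There is a constant $B$, depending only on $s$ and, for (ML), on $M$, with the following property. With probability at least $1-\delta/2$, the unlabeled sample is such that for every $l$*

$$\Pr\{\mathcal E_p(\hat h)>2Be\}\le\exp(-\kappa(Be)l),\qquad\mathbb E\,\mathcal E_p(\hat h)\le2Be+\exp(-\kappa(Be)l),$$

*where probability and expectation refer to the labeled sample. In particular, $l\ge L(12,\frac12,e)$ labels give $P_{error}-P_{Bayes}\le2B(\epsilon+\epsilon_2)$ with overall probability at least $1-\delta$.*

Both sample sizes are within the budget (1), and $B$ does not depend on $d$. For $\epsilon>\frac12$ the conclusion is trivial with $B=1$.

*Proof.* By (3) and Lemma 2.3, it suffices to show that, with probability at least $1-\delta/2$,

$$\min_\pm\mathcal E_f(\pm h_{\hat\theta})\le Ce.$$

Here and below, $c$ and $C$ denote positive constants with the dependence allowed for $B$. If $s=0$, then $\mathcal E_f\equiv0$. Otherwise, by Lemma 2.2(a) and $\mathcal E_f\le1$, it suffices to show $\min(1,\rho)^2\le Ce$, where $\rho=\rho(\hat\theta)$.

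*Case (MD).* With the required probability, Lemma 2.2(b), the triangle inequality and the VC bound give

$$c\min(1,\rho)\le\|m_{\hat\theta}-m\|_{\mathcal H}\le2\|P_u-m\|_{\mathcal H}+\epsilon\le C\sqrt\epsilon+\epsilon_2.$$

Squaring proves the claim when $\epsilon_2\le1$, and it is trivial otherwise.

*Case (ML).* The estimate maximizes $P_u(\ell_\theta)$, where

$$\ell_\theta(x)=\log\frac{m_\theta(x)}{\phi(x)}=\langle\mu,x\rangle-\frac{|\theta|^2}2+\log\cosh\langle v,x-\mu\rangle.\tag{4}$$

Let $Z=\sup_{|\theta|\le M}|(P_u-p)(\ell_\theta)|$. Apply symmetrization and contraction to the first and last terms of (4), with $\psi$ the identity and $\log\cosh$ respectively. Since $\mathbb E|X|^2\le dM^2$,

$$\mathbb EZ^2\le C\,\mathbb E\Big|\frac1u\sum_j\sigma_jX_j\Big|^2+C\,\mathbb E\Big|\frac1u\sum_j\sigma_j\Big|^2\le\frac{Cd}u.$$

By Markov's inequality, $Z\le C\epsilon$ with probability at least $1-\delta/2$.

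Put $G=\ell_{\theta_0}-\ell_{\hat\theta}$. Then $P_u(G)\le0$, so $p(G)\le2Z$. Because $\log\cosh$ is 1-Lipschitz,

$$|G(x)|\le|\langle\hat\mu-\mu_0,x\rangle|+|\langle\hat v-v_0,x\rangle|+C\rho.$$

The second moment bound therefore gives $\int G^2(m+p)\le C\rho^2$. Now use Lemma 2.2(b) with $\rho\le2M$, then Pinsker, then Cauchy–Schwarz with $\|m-p\|_1\le\epsilon_2$:

$$c\rho^2\le\mathrm{KL}(m\|m_{\hat\theta})=p(G)+\int G\,(m-p)\le2Z+C\rho\sqrt{\epsilon_2}.$$

Hence $\rho^2\le C(Z+\epsilon_2)\le Ce$. ∎

The second phase makes no use of the model. Fix $0<\gamma<\frac12$ and a real Schwartz function $K$ whose Fourier transform equals $1$ near the origin. Thus $\int K=1$ and all higher moments of $K$ vanish. From the labeled examples form

$$\hat g(x)=\frac1l\sum_{j=1}^lY_jK_T(x-X_j),\qquad K_T(x)=T^dK(Tx),\qquad T^d=l^{\gamma/2}.$$

**Theorem 2.6. (Nonparametric phase)** *For any $t$ and any densities $p_1,p_2$, we have $\mathbb E\,\mathcal E_p(\operatorname{sign}\hat g)\to0$ as $l\to\infty$. If $p_1,p_2$ are Schwartz functions, this expectation is $O(l^{-1/2+\gamma})$, with a constant depending on the distribution, $K$ and $\gamma$.*

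*Proof.* Let $g=tp_1-(1-t)p_2$, so that $\mathcal E_p(h)=\int_{\{h\ne\operatorname{sign}g\}}|g|$. The variable $\hat g(x)$ has mean $(K_T*g)(x)$ and standard deviation at most $\tau=\|K\|_\infty l^{-(1-\gamma)/2}$. Wherever its sign is wrong, $|g|\le|\hat g-g|$. Consequently

$$\mathbb E\,\mathcal E_p(\operatorname{sign}\hat g)\le\int\min(|g|,\mathbb E|\hat g-g|)\le\|K_T*g-g\|_1+\int\min(|g|,\tau).$$

The first term tends to zero because $K_T$ is an approximate identity, and the second by dominated convergence. For Schwartz $g$, Taylor's formula and the vanishing moments make the first term $O(T^{-k})$ for every $k$. The second is at most $\tau^{1-\gamma}\int|g|^\gamma=O(l^{-1/2+\gamma})$. ∎

## 3 Discussion on the limits of these rates

Our theorems depart from Statement 2.1 in the conditions on maximum likelihood and in the final rate. They also rely on the stipulation (2). We show that the literal statement fails at each of these points. In the examples it does not matter whether the $f_i$ are exactly the best Sobolev approximations, since closer Gaussians satisfy the same bound.

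### 3.1 Behavior of the excess error under maximum likelihood

The sensitivity of mixture likelihoods to outliers is well known [9]. Neither (2) nor a Sobolev bound prevents it.

**Proposition 3.1.** *Let $d=1$, $f_1=N(1,1)$, $f_2=N(-1,1)$ and $u\ge2$. Maximize the likelihood over $\mathbb R^2$, or over a fixed ball of radius $M\ge1$. There are smooth densities $p_i$, with the same means as the $f_i$ and within $C/u$ of them in $L^1$, $L^\infty$ and $H^{1/2}$, such that*

$$\Pr\Big\{\min_\pm\mathcal E_p(\pm h_{\hat\theta})\ge c-2/u\Big\}\ge\tfrac13.$$

*The constants $c,C>0$ are absolute.*

*Proof.* To draw from $p_i$, draw from $f_i$ and, with probability $1/u$, add $\pm z$ with a fair sign. The norm bounds hold for every $z$ by translation invariance. Exactly one unlabeled point is shifted with probability $(1-1/u)^{u-1}>\exp(-1)>\frac13$. On that event, fix the underlying draws, suppose by symmetry that the shift is $+z$, and let $z\to\infty$.

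In the unrestricted case, comparison with centers $0$ and $z$ shows that the maximal likelihood stays bounded away from zero. Every sample point is then within $O(1)$ of a fitted center, so $\hat\mu=z/2+O(1)$. In the restricted case, (4) gives $\sum_j\ell_\theta(X_j)=z(\mu+|v|)+O(1)$ uniformly on the ball, so $\hat\mu\to M/\sqrt2$.

For large $z$, therefore, $|\hat\mu|\ge\frac12$ with probability at least $\frac13$. The better orientation has Gaussian error $\frac12\Phi(-1+\hat\mu)+\frac12\Phi(-1-\hat\mu)$, which increases strictly with $|\hat\mu|$. Its Gaussian excess error is thus at least some $c>0$, and (3) finishes the proof. ∎

Taking $u$ of the order in (1), $\epsilon_2=C/u$ and $\epsilon\to0$ contradicts Statement 2.1(i).

### 3.2 Behavior of the excess error for large $l$

The loss $\gamma$ in Theorem 2.6 cannot be removed. The proof combines Assouad's method [15] with the Fatou argument used for slow-rate theorems [4, Chapter 7].

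**Proposition 3.2.** *Fix equiprobable Gaussians $f_1,f_2$ with identity covariance, $\epsilon_2>0$, and any learning rule. There are densities $p_i$, with $p_i-f_i$ smooth, compactly supported and of norm at most $\epsilon_2$ in $L^1$, $L^\infty$ and $H^{d/2}$, for which $\sqrt l\,(P_{error}-P_{Bayes})$ is not bounded in probability. This holds for any number of unlabeled examples.*

*Proof.* Translate so that $\mu_0=0$. Then $g_0=(f_1-f_2)/2$ is odd. Let $0\le\chi\le1$ be smooth, even, compactly supported and equal to $1$ on $[0,1]^d$, and put $\chi_r=\chi(\cdot/r)$. As $r\to0$, the function $\chi_rg_0$ has $L^2$ norm $O(r^{1+d/2})$ and $H^d$ norm $O(r^{1-d/2})$. By interpolation its $H^{d/2}$ norm is $O(r)$. Its $L^1$ and $L^\infty$ norms are also $O(r)$. Fix $r$ so that these three norms are below $\epsilon_2/2$.

Cut $[0,r]^d$ into parallel slabs, with $8^n$ slabs of thickness $r16^{-n}$ at each level $n\ge1$. Fix a nonzero smooth function of integral zero, supported in the open unit cube. Let $\psi_{nj}$ be its rescaled copy on slab $(n,j)$, multiplied by $a2^{-n^2}$. For signs $\sigma=(\sigma_{nj})$, define

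$$g_\sigma=(1-\chi_r)g_0+\sum_{n,j}\sigma_{nj}\psi_{nj},\qquad p_1=m+g_\sigma,\qquad p_2=m-g_\sigma.$$

Derivatives of order $k$ at level $n$ are $O(a2^{-n^2}16^{kn})$, so the series converges in every $C^k$. For small $a$, the $p_i$ are densities with the required norm bounds, and $|g_\sigma|\le m/2$ on $[0,r]^d$. The marginal is always $m$, so unlabeled data carry no information about $\sigma$.

Put $l_n=4^{n^2}16^n$. Flipping $\sigma_{nj}$ changes the law of one labeled example by a $\chi^2$ divergence of at most $8\int\psi_{nj}^2/m\le Ca^2/l_n$. Since $\mathrm{KL}\le\chi^2$, Pinsker shows that for small $a$ the two laws of $l_n$ examples are within $\frac12$ in total variation. Under independent fair signs $\sigma$, the rule therefore disagrees with $\operatorname{sign}g_\sigma$ with probability at least $\frac14$ at each point where $\psi_{nj}\ne0$.

The total weight of level $n$ is

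$$W_n=\sum_j\|\psi_{nj}\|_1=c\,2^{-n^2-n}=c\,2^n/\sqrt{l_n}.$$

Let $V_n\in[0,1]$ be the fraction of this weight on which the rule disagrees with $\operatorname{sign}g_\sigma$ after $l_n$ labels. Then $\mathbb EV_n\ge\frac14$. By the reverse Fatou lemma, some fixed $\sigma$ has $\mathbb E[V_n\mid\sigma]\ge\frac15$ for infinitely many $n$. For these $n$, with probability at least $\frac1{10}$, the excess error is at least $W_n/10$. Since $\sqrt{l_n}\,W_n\to\infty$, the claim follows. ∎

Theorem 2.5 of [13] says that convergence occurs "at most" at the rate $l^{-1/2}$. If this is read as a worst-case limit on the speed of learning, Theorem 2.6 and Proposition 3.2 prove it. If it is read as a guarantee, as in Statement 2.1(ii), it is false.

### 3.3 Behavior of the excess error under a Sobolev bound alone

For the usual norm of $H^{d/2}(\mathbb R^d)$, the stipulation (2) is not automatic. For Gaussian $f_i$ it holds up to a logarithm. Let $\epsilon_2\le\frac12$, and let $S$ be the ball of radius $2\sqrt{\log(1/\epsilon_2)}$ about the mean of $f_i$. Then

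$$\|p_i-f_i\|_1=2\int(f_i-p_i)_+\le2\,\mathrm{vol}(S)^{1/2}\|p_i-f_i\|_2+2f_i(S^c)=O_d\big(\epsilon_2\log^{d/4}(1/\epsilon_2)\big).$$

Theorem 2.5 thus holds under the Sobolev bound alone, with this quantity in place of $\epsilon_2$.

No rule with a bounded number of labels avoids the logarithm. To see this, note that a fixed smooth bump, rescaled to mass $\eta$ and radius $\lambda\ge1$, has Sobolev norm $O_d(\eta\lambda^{-d/2})$. Take $\epsilon_2$ small, $r=\sqrt{\log(1/\epsilon_2)}$ and $\eta=c_d\,\epsilon_2r^{d/2}$, with $c_d$ small. Remove from each $f_i$ a bump of mass $\eta$ and radius $r$ centered at its mean. This is possible because $f_i\ge(2\pi)^{-d/2}\sqrt{\epsilon_2}$ there.

Restore the mass with two disjoint bumps of the same size, one for each class, placed so far away that the Gaussians give them mass $o(\eta)$. The two ways of assigning these bumps to the classes satisfy the Sobolev bound and have the same marginal. Any classifier's excess errors under the two assignments sum to at least $\eta-o(\eta)$. The two data sets can be coupled to agree unless a labeled example comes from a distant bump. So, for one assignment, the excess error is at least $\eta/3$ with probability at least $(1-l\eta)/2$.

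## References

[1] V. Castelli and T. M. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inf. Theory*, 42:2102–2117, 1996.

[2] J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23:221–233, 1995.

[3] C. Dan, L. Leqi, B. Aragam, P. Ravikumar, and E. P. Xing. The sample complexity of semi-supervised learning with nonparametric mixture models. *NeurIPS*, 2018. arXiv:1809.03073.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[6] I. Diakonikolas and D. M. Kane. Recent advances in algorithmic high-dimensional robust statistics. arXiv:1911.05911, 2019.

[7] D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 16:552–586, 1988.

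[8] B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *J. Amer. Statist. Assoc.*, 70:892–898, 1975.

[9] C. Hennig. Breakdown points for maximum likelihood estimators of location-scale mixtures. *Ann. Statist.*, 32:1313–1340, 2004.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] J. Ratsaby and S. S. Venkatesh. Learning from a mixture of labeled and unlabeled examples with parametric side information. *COLT*, 412–417, 1995.

[12] P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *J. Mach. Learn. Res.*, 8:1369–1392, 2007.

[13] K. Sinha and M. Belkin. The value of labeled and unlabeled examples when the model is imperfect. *NIPS*, 1361–1368, 2007.

[14] A. Ţifrea, G. Yüce, A. Sanyal, and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023. arXiv:2311.18557.

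[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
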